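# One Concave Game on a Line Makes the Steady State of Every Myopic, Nash Convergent Dynamics PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stratified population whose agents move along the edges of a network towards higher payoffs, and ask whether its steady state social utility can be predicted. We start from the uniform water-tank model of Mandal and Tallapragada and let the payoff at a node depend weakly on the population at other nodes. Without such spillovers, an equilibrium reachable by finitely many agents can be found in time polynomial in the size of the game and the logarithm of their number.

With spillovers of arbitrarily small norm, we construct a single game, on a sufficiently long line and with a strictly concave quadratic social utility, in which prediction is PSPACE-hard. The question is whether a given initial state, written in binary, leads to almost all or almost none of the optimal utility. The construction works for every dynamics in which agents move only to better neighbors and approach the set of Nash equilibria, whatever their rates. It also works under nodal and population-wide coordination, and it tolerates errors in the payoffs and the initial state that are exponentially small in the input length. For finite populations the problem is PSPACE-complete. In a second game, with a continuum of agents and no errors, it is undecidable under all these dynamics.

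## I. Introduction

Strictly concave potential games are among the best behaved models of large multi-agent systems. If every choice is open to every agent, the standard revision dynamics all lead to the maximizer of the potential. If agents can only switch along the edges of a network, empty nodes act as barriers and there may be a continuum of equilibria. A planner then needs to know which one the population will select. In this paper, we determine how hard that question is.

### A. Literature Survey

Population games are treated in [3], and dynamics constrained by a graph in [4]. Mandal and Tallapragada [1] introduce a stratified population on a network, with three levels of coordination. They prove convergence to the set of Nash equilibria, and name efficient computation of the limiting social utility as a goal. In [2] they give upper and lower bounds on this limit. In both works, the payoff at a node depends only on its own population.

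For atomic congestion games, finding an equilibrium reachable from a given state is PSPACE-hard [5], [6], but the games in those reductions grow with the instance. In singleton congestion games, improving sequences have length polynomial in the numbers of agents and resources [7]. The replicator dynamics is Turing complete in general matrix games [8], and its basin probabilities cannot be computed in general [9]. These two results concern one particular vector field and do not restrict the game to a concave potential.

Computation with adversarial rates has been studied for chemical reaction networks [10]. The work closest to our method is that of Calabrese and Doty [11], who simulate counter machines with a ring oscillator in which each transfer is inhibited by the preceding species. Our clock has the same ring structure. Their inhibition is absolute, so each transfer ends exactly before the next begins. Transfers driven by payoff differences may never end exactly, and much of our work goes into overcoming this.

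We also use the standard encodings of machines by counters [14] and by piecewise linear maps [15]. The principle that the logarithm of precision plays the role of memory appears in [12], [13].

### B. Contributions

We add a symmetric spillover matrix $\mathbf S$ to the uniform water-tank model of [1] and prove the following.

1. If $\mathbf S=0$, then on every network the remaining motion of the population is bounded in terms of its present incentives. A reachable equilibrium of a finite population can be computed in polynomial time (Theorem 3.2).
2. For every $\varepsilon>0$, there is one game on a line, with $\|\mathbf S\|_F\le\varepsilon$, whose steady state social utility is PSPACE-hard to approximate. This holds simultaneously for all myopic dynamics that approach the Nash set, and for the three dynamics of [1]. For finite populations given in binary, the associated decision problem is PSPACE-complete (Theorem 6.2).
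3. The underlying simulation is robust. A computation of $\tau$ steps survives arbitrary errors of size $1/(C\tau^4)$ in the payoff differences and the initial state, where $C$ depends only on the game (Theorem 6.1).
4. In a second such game, with a continuum of agents and no errors, the steady state social utility cannot be computed under any of these dynamics (Theorem 6.3).

Thus no choice of myopic revision rates removes the difficulty, and neither does the coordination considered in [1]. The length of the line depends on $\varepsilon$, and the spillovers couple distant nodes.

### C. Organization

Section II sets up the model, and Section III treats populations without spillovers. Section IV builds a computer from valves with arbitrary rates. Section V describes a cascade on a line that can act as these valves. Section VI proves the main results and Section VII concludes. The lemmas are proved in the Appendix.

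### D. Notation and Definitions

We write $[s]_+=\max\{s,0\}$, $\mathbf e_i$ for the $i$th unit vector, and $\|\cdot\|_F$ for the Frobenius norm. Vector inequalities are componentwise. The probability simplex in $\mathbb R^N$ is $\mathcal S$. The limit of $f(t)$ as $t\to\infty$ is $f(\infty)$. A *line* is a path graph with nodes $1,\dots,N$ in order.

## II. Problem Setup

Consider a connected undirected graph with $N$ nodes. Let $\mathcal N^i$ be the set of neighbors of $i$, let $\overline{\mathcal N}^i=\mathcal N^i\cup\{i\}$, and let $\mathcal A$ contain both orientations of each edge. For a population state $x\in\mathcal S$, the *social utility* and the payoffs of the newest strata are

$$U(x)=a^Tx-\tfrac12\|x\|_2^2+\tfrac12x^T\mathbf Sx,\qquad u(x)=\nabla U(x)=a-x+\mathbf Sx. \tag{1}$$

Throughout, we assume the following.

**(A1)** $\mathbf S$ is symmetric and $\|\mathbf S\|_F\le 1/4$. In particular, $U$ is strictly concave.

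The stratum at depth $s$ in node $i$ receives $u_i(x)+(1-\mathbf S_{ii})s$, so older strata are better off. For $\mathbf S=0$ this is the uniform water-tank model of [1]. The *residual*

$$\operatorname{res}(x)=\max_{(i,j)\in\mathcal A}\min\{x_i,\,[u_j(x)-u_i(x)]_+\}$$

vanishes exactly at the Nash equilibria.

A *trajectory* is a locally absolutely continuous map $x:[0,\infty)\to\mathcal S$, with measurable outflows $\delta_{ij}(t)\ge0$, such that $\dot x_i=\sum_{j\in\mathcal N^i}(\delta_{ji}-\delta_{ij})$ almost everywhere. The dynamics of [1] take the following form.

- *Stratified Smith dynamics (SSD):* $\delta_{ij}=\int_0^{x_i}[u_j(x)-u_i(x)-(1-\mathbf S_{ii})s]_+\,ds$.
- *Nodal best response dynamics (NBRD):* each node $i$ chooses its outflows, with $\sum_j\delta_{ij}\le x_i$, to maximize $U(z)$ at $z=x+\sum_j\delta_{ij}(\mathbf e_j-\mathbf e_i)$.
- *Network restricted payoff maximization (NRPM):* all outflows are chosen together, under the same constraints, to maximize $U(z)$ at $z=x+\sum_{(i,j)}\delta_{ij}(\mathbf e_j-\mathbf e_i)$. The optimal state $z^*(x)$ is unique, and $\dot x=z^*(x)-x$.

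These vector fields are continuous and point into $\mathcal S$, so solutions exist. Put $\delta_{ii}=x_i-\sum_{j\in\mathcal N^i}\delta_{ij}$. In both optimization problems, optimality gives

$$\delta_{ij}>0\ \Longrightarrow\ u_j(z)\ge u_l(z)\qquad\text{for all } j,l\in\overline{\mathcal N}^i. \tag{2}$$

**Definition 2.1** *(Myopic, admissible and settling trajectories).* Let $\rho\ge0$. A trajectory is *$\rho$-myopic* if $\delta_{ij}(t)>0$ only when $u_j(x(t))-u_i(x(t))>-\rho$. It is *$\rho$-admissible* if it is $\rho$-myopic or solves NRPM. It *$\rho$-settles* if $\liminf_{t\to\infty}\operatorname{res}(x(t))\le\rho$. •

For $\rho=0$, being myopic is the strong positive correlation of [1], except that the rates may now depend arbitrarily on time and history. Every trajectory that approaches the Nash set $0$-settles. A positive $\rho$ allows each agent to misjudge each payoff by $\rho/2$.

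In a *finite population* there are $M$ agents of mass $1/M$. A move of one agent to a neighboring node is *improving* if it increases $U$. For $\mathbf S=0$, this says that the newest agent of a node enters a stratum with a higher average payoff. A sequence of improving moves is *maximal* if it cannot be extended. It is finite, and we call its last state a *reachable equilibrium*.

**Lemma 2.2** *(Scope of Definition 2.1).* Every solution of SSD, NBRD or NRPM $0$-settles, and solutions of SSD are $0$-myopic. A maximal improving sequence, interpolated linearly and then held constant, is $\rho$-myopic and $\rho$-settles whenever $\rho\ge3/M$. •

## III. Populations Without Spillovers

We first show that, without spillovers, small incentives can cause only small changes.

**Lemma 3.1** *(A lower barrier).* Let $\mathbf S=0$ and $x\in\mathcal S$. There is a vector $\underline x$, with $0\le x_i-\underline x_i\le N\operatorname{res}(x)$ for all $i$, such that every $0$-admissible trajectory and every improving sequence starting at $x$ stays at or above $\underline x$. •

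**Theorem 3.2** *(Prediction without spillovers).* Let $\mathbf S=0$.

(a) Every $0$-admissible trajectory satisfies $\|x(t)-x(s)\|_1\le2N^2\operatorname{res}(x(s))$ for $t\ge s$. If it $0$-settles, it converges to a single Nash equilibrium.

(b) For rational $a$, an equilibrium reachable from a given state of $M$ agents can be computed in time polynomial in $N$, $\log M$ and the bit length of $a$.

*Proof.* (a) Both $x(s)$ and $x(t)$ lie above the barrier of $x(s)$, and each exceeds it by a total mass of at most $N^2\operatorname{res}(x(s))$. This gives the bound, and convergence follows.

(b) Start with $R=1\ge\operatorname{res}(x)$. While $R\ge8/M$, run the following phase and then halve $R$. As long as some arc has $\min\{x_i,u_j-u_i\}>R/2$, move $\lfloor MR/4\rfloor$ agents along it.

Each such transfer is a sequence of improving moves that does not reverse the order of $u_i$ and $u_j$. It therefore lowers $\sum_{k<l}|u_k-u_l|$ by at least $R/4$. By Lemma 3.1, this sum changes by at most $2N^3R$ during the phase. So a phase has at most $8N^3$ transfers.

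Once $R<8/M$, Lemma 3.1 leaves at most $8N^3$ one-agent strata that can be filled or vacated. As in [7], rank them by payoff. Each improving move raises the sum of the ranks of the occupied strata, so at most $64N^6$ moves remain. ■

When $\mathbf S=0$, NBRD is $0$-myopic [1]. Part (a) thus gives a certified stopping rule for the numerical integration of all three dynamics.

## IV. Computing with Valves of Arbitrary Speed

In this section we leave the network aside. We have finitely many *valves* $v$, and $y_v$ is the total amount that has passed through $v$. Each valve has a *guard* $G_v(y)$, which is a minimum of at most four affine functions. The guard says how much further the valve may commit to advance. A commitment may be carried out arbitrarily late.

**Definition 4.1** *(Runs).* Let $\beta\ge0$. A *$\beta$-run* is a bounded, nondecreasing, locally absolutely continuous function $y(t)$ with $y(0)=0$, such that each *backlog*

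$$b_v(t)=\beta+\max\Big\{0,\ \max_{s\le t}\big[y_v(s)+G_v(y(s))\big]\Big\}-y_v(t)$$

is nonnegative, and $\dot y_v(t)=0$ for almost every $t$ with $b_v(t)=0$. The run *comes to rest* if $G_v(y(\infty))\le\beta$ for all $v$. •

Two facts follow directly from the definition, for $s\le t$.

**(B1)** If $y_v(t)-y_v(s)>b_v(s)$, then $y_v(t)-y_v(s')\le G_v(y(s'))+\beta$ for some $s'\in[s,t]$. In particular, $G_v(y(s'))\ge-\beta$.

**(B2)** $b_v(t)\le\max\{\,b_v(s)-y_v(t)+y_v(s),\ \beta+\max_{[s,t]}G_v\,\}$.

### A. Programs

A *counter machine* $\mathfrak M$ has states $1,\dots,J$, with $J\ge3$, and three nonnegative integer counters. On input $n$, it starts in state $1$ with counters $(n,0,0)$. It halts in state $J-1$ (*reject*) or $J$ (*accept*). In any other state $s$, the pair $(s,Z)$, where $Z$ is the set of empty counters, determines a new state $s'$ and increments $\Delta_i\in\{-1,0,1\}$.

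We use the following classical fact [14]. Every Turing machine that reads $n$ in binary is simulated by such a machine. If the former halts using space $\ell\ge\log_2(n+2)$, the latter halts within $2^{O(\ell)}$ steps.

We store a configuration in *main registers* $w=(w_0,w_1,w_2,w_3,w_*)$. Here $w_0$ is a unit, $w_i/w_0$ approximates counter $i$, and $w_*/w_0$ approximates the state. For a nonhalting $s$, let $\mathcal C_{s,Z}$ be the set of $w$ with $w_0>0$ and

$$|w_*-sw_0|\le\tfrac{w_0}4,\qquad |w_i|\le\tfrac{w_0}4\ \ (i\in Z),\qquad w_i\ge\tfrac{3w_0}4\ \ (i\notin Z). \tag{3}$$

Fix $\lambda\in\{1,\tfrac12\}$. On $\mathcal C_{s,Z}$, one step of the machine, followed by scaling by $\lambda$, is the map

$$\Phi(w)=\lambda\,\big(w_0,\ w_1+\Delta_1w_0,\ w_2+\Delta_2w_0,\ w_3+\Delta_3w_0,\ s'w_0\big).$$

Let $q$ consist of $w$ and finitely many *work registers*. An *instruction* is either $q_j\leftarrow\max\{q_j,\ell(q)\}$ or $q_j\leftarrow\min\{q_j,\ell(q)\}$, where $\ell$ is a rational linear form not involving $q_j$. Its *lag* is $\ell(q)-q_j$ in the first case and $q_j-\ell(q)$ in the second. Executing it moves $q_j$ by the positive part of the lag.

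**Lemma 4.2** *(A program that uses every instruction).* There is a finite sequence of at least three instructions, with repetitions allowed, whose first and last members act on work registers, and which has the following property. Started with $w\in\mathcal C_{s,Z}$ and with work registers of absolute value at most $w_0$, it ends with main registers $\Phi(w)$ and work registers $0$. Moreover, each distinct instruction moves its register by at least the initial $w_0$ at one of its occurrences. •

The last property ensures that old commitments are cleared in every step of the machine.

### B. The Valve System

Number the members of this program $I_0,I_2,\dots,I_{r-2}$, so that $r\ge6$ is even. Let $\eta=10^{-4}4^{-r}$, and let $\sigma,\gamma>0$ be parameters.

Each distinct instruction $I$ has one valve. The amount $y_I$ is added to its register if $I$ is a maximum, and subtracted if $I$ is a minimum. At $y=0$ we have $w_0=w_*=\gamma$ and $w_1=n\gamma$, and all other registers are $0$.

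There are also $r$ *clock valves*, indexed modulo $r$, which pass a token around a ring of *places*

$$Q_k=Q_k^0+\lambda y_{k-1}-y_k .$$

Here $Q^0_{-1}=Q^0_0=\sigma$, and the other $Q_k^0$ vanish. The total $T=\sum_kQ_k$ is nonincreasing along a run, and is constant if $\lambda=1$. Define the *windows*

$$W_k=Q_k+Q_{k+1}-0.9\,T,\qquad W_I=\sum_{k\text{ even},\ I_k=I}(Q_k+Q_{k+1})-0.9\,T.$$

A window *contains* the places written before its term $-0.9\,T$. Further, let

$$H_k=\eta(Q_k+50Q_{k+1})-Q_{k-1},\qquad 
D_k=\begin{cases}T-\operatorname{lag}(I_k),&k\text{ even},\\ (J-\frac32)w_0-w_*,&k=r-1,\\ T,&\text{otherwise.}\end{cases}$$

The term $H_k$ makes valve $k$ wait until the preceding place is almost empty, and $50Q_{k+1}$ keeps it open once it has started. The term $D_k$ makes the clock wait for the current instruction, and stops it when the machine halts.

Finally, there is one *alarm valve*. The guards are

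$$\begin{aligned}G_k&=\min\{Q_k,\ \eta^2W_k,\ H_k,\ D_k\},\\ G_I&=\min\{W_I,\ \operatorname{lag}(I)\},\\ G_{\rm alarm}&=\min\{W_{r-1},\ w_*-(J-\tfrac12)w_0\}.\end{aligned}\tag{4}$$

Every term in (4) is a linear form in $y$ and $\pi=(\sigma,\gamma,n\gamma)$. Its coefficients are rational and depend only on $\mathfrak M$ and $\lambda$.

Along a run, let $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ at which $Q_{k+1}=Q_k$, or $\infty$ if there is none. We call $[t_k,t_{k+1})$ *epoch $k$* and put $\sigma_k=Q_k(t_k)$.

**Lemma 4.3** *(The clock).* Suppose that $\lambda=1$ and $\beta\le\eta^3\sigma$, or that $\lambda=\frac12$ and $\beta=0$. Along any $\beta$-run, all places are at least $-\beta$ at all times. For each $k$ with $t_k<\infty$, the following hold.

(a) We have $r\beta\le10^{-3}\eta^2\sigma_k$, and the clock backlogs at $t_k$ are at most $\sigma_k$. In epoch $k$, we have $0.49\sigma_k\le T\le2.01\sigma_k$, every window not containing place $k$ is below $-0.04\sigma_k$, and the clock valves advance by at most $5\sigma_k$ in total.

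(b) If $t_{k+1}<\infty$, then $|\sigma_{k+1}/\sigma_k-\lambda|\le10^{-3}$, and $D_k\ge-\beta$ at some time in $[t_k,t_{k+1}]$.

(c) If $t_{k+1}=\infty$, then at $y(\infty)$ some $l\in\{k-1,k\}$ has $Q_l>\beta$, $H_l>\beta$ and $W_l\ge0.01\sigma_k$. •

**Theorem 4.4** *(Valves simulate counter machines).* There are integers $C_1$ and $B$, depending only on $\mathfrak M$, with the following property. Let $\tau\ge\max\{n,2\}$, $\gamma=\tau^{-2}$ and $\sigma=\tau^{-4}/C_1$. Suppose that either

- (i) $\lambda=1$, $\beta\le\eta^3\sigma$, and $\mathfrak M$ halts on $n$ within $\tau$ steps; or
- (ii) $\lambda=\frac12$ and $\beta=0$.

If $\mathfrak M$ accepts $n$, no $\beta$-run comes to rest. Otherwise, every $\beta$-run satisfies $\sum_vy_v(\infty)\le B$.

*Proof.* Implied constants depend only on $\mathfrak M$, and not on $C_1$. Call $[t_{mr},t_{(m+1)r})$ *round $m$*. For even $k$, call $[t_k,t_{k+2})$ the *block* of $I_k$. Put $E_m=24\sigma\lambda^{3m}$. In round $m$ we have $T\le E_{m+1}\le E_m$. For $\lambda=1$ this holds because $T=2\sigma$, and for $\lambda=\frac12$ it follows from Lemma 4.3 and $r\ge6$.

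Let $s_m$ and $n_{i,m}$ be the state and counters after $m$ steps. Let $d_m$ be the largest absolute value, at time $t_{mr}$, among $w_0-\gamma\lambda^m$, $w_i-n_{i,m}w_0$, $w_*-s_mw_0$ and the work registers. We claim that, whenever $t_{mr}<\infty$, the state $s_m$ is nonhalting, the instruction backlogs at $t_{mr}$ are at most $E_m$, and

$$d_m\le C_0\lambda^m\sum_{l<m}(n+l+2)E_l\lambda^{-l}, \tag{5}$$

where $C_0$ depends only on $\mathfrak M$. Choose $C_1$ so large that the right side is at most $\gamma\lambda^m/10$, for $m\le\tau$ in case (i) and for all $m$ in case (ii). Also make every term $O(E_m)$ below smaller than $\gamma\lambda^m/100$. The claim holds for $m=0$. Assume it for $m$, so that Lemma 4.2 applies at $t_{mr}$.

*One block.* By Lemma 4.3(a), $\beta+W_I\le\beta+T/10+r\beta\le T$. So (B2) keeps all instruction backlogs at most $E_m$ during the round. In the block of $I=I_k$, every other instruction has a guard below $-\beta$, and by (B1) it advances by at most $E_m$.

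Let $\zeta(t)$ be the advance of $I$ since $t_k$, and let $\Lambda$ be its lag at $t_k$. Its lag at time $t$ is then $\Lambda-\zeta(t)+O(E_m)$. By (B1),

$$\zeta(t)\le[\Lambda]_++O(E_m).$$

If the block ends, Lemma 4.3(b) gives a time in it at which the lag is at most $T+\beta$. Hence $\zeta(t_{k+2})=[\Lambda]_++O(E_m)$. A completed block therefore executes its instruction with error $O(E_m)$.

*One round.* Instructions are Lipschitz maps, so the registers at the start of each block are within $O(E_m)$ of the exact execution of the program. Throughout the first block, the main registers equal $w(t_{mr})+O(E_m)$. Throughout the last block, if it is reached, they equal $\Phi(w(t_{mr}))+O(E_m)$. Their deviation from configuration $m+1$ is then at most $\lambda d_m+O((n+m+2)E_m)$. This fixes $C_0$ and gives (5) for $m+1$. It also shows that

$$w_0>4\beta,\qquad |w_*/w_0-s|\le\tfrac14, \tag{6}$$

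with $s=s_m$ in the first block and $s=s_{m+1}$ in the last.

If $s_{m+1}$ is halting, then $D_{r-1}\le-w_0/4<-\beta$ in the last block, and by Lemma 4.3(b) the round never ends. If the round does end, every instruction valve has advanced by at least $0.9\gamma\lambda^m-O(E_m)>E_m$. By (B2), its backlog is then at most $E_{m+1}$. This proves the claim.

*The accepting case.* Only finitely many rounds begin, so some epoch $k$ is infinite. Take $l$ from Lemma 4.3(c), and suppose that the run comes to rest. The first three terms of $G_l$ exceed $\beta$ in the limit, so $D_l\le\beta$.

If $l$ is even, then $\operatorname{lag}(I_l)\ge T-\beta>\beta$ and $W_{I_l}\ge W_l-r\beta>\beta$, a contradiction. If $l$ is odd, then $T>\beta$ forces $l\equiv r-1$, so the epoch lies in a first or last block. By (6), the encoded state is halting, and hence it is $J$. Then $G_{\rm alarm}>\beta$, again a contradiction.

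*The nonaccepting case.* By (6) and Lemma 4.3(a), the alarm guard is below $-\beta$ in every epoch, so the alarm advances by at most $\beta$ during the epochs. The other valves advance by $O((n+m+2)\gamma\lambda^m)$ in round $m$. The sum is $O(1)$, both over $m<\tau$ in case (i) and over all $m$ in case (ii).

In case (ii), the times $t_k$ may increase to a finite limit. At that time, $T$ and all backlogs are zero. Afterwards $T\le0$ and all $Q_k\ge0$, so all windows vanish and all guards are nonpositive. By (B2) the backlogs stay zero, and the run is constant from then on. ■

## V. A Cascade on a Line

We now turn to the network. An empty node beside a wide group of occupied nodes acts as an amplifier, because a small change in its payoff releases a large mass.

Let $N=P(L+1)+1$ with $L\ge2$. Divide the first $N-1$ nodes of the line into $P$ consecutive *stages*. Stage $p$ consists of $L$ *lake* nodes followed by one *gate* $g_p$. Let $Y_p(x)=\sum_{i>g_p}x_i$ be the mass beyond stage $p$, with $Y_0=1$. Note that $Y_P=x_N$.

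Given rational affine *targets* $A_1(Y),\dots,A_P(Y)$, let $\ell_p$ be the vector with $\ell_p^Tx=A_p(Y(x))-Y_{p-1}(x)$ on $\mathcal S$. The *cascade* is the game (1) with

$$a_i=4p\ \text{ on stage }p,\qquad a_N\ge4P+4,\qquad \mathbf S=\frac1L\sum_{p=1}^P\big(\mathbf e_{g_p}\ell_p^T+\ell_p\mathbf e_{g_p}^T\big). \tag{7}$$

**Lemma 5.1** *(Weak spillovers).* For fixed targets, $\|\mathbf S\|_F\to0$ as $L\to\infty$. In a cascade satisfying (A1), every solution of NBRD is $0$-myopic. •

Call a state *level* if the gates are empty and the nodes of each lake hold equal masses. Along an admissible trajectory, put $z=x$ if it is myopic and $z=z^*(x)$ if it solves NRPM. Let $\hat Y(t)=Y(z(t))$. The next lemma says that $\hat Y_p$ follows

$$F_p(Y)=\min\{Y_{p-1},A_p(Y)\}$$

from below.

**Lemma 5.2** *(Stages follow their targets).* Consider a cascade satisfying (A1), a level state $x^0$, and $0\le\rho\le1$. For a $\rho$-admissible trajectory with $\|x(0)-x^0\|_1\le\rho$, let

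$$K_p(t)=\max\Big\{Y_p(x^0),\ \max_{s\le t}F_p(\hat Y(s))\Big\}.$$

(a) The functions $\hat Y_p$ and $x_N$ are nondecreasing and locally absolutely continuous. Further, $x_N\le\hat Y_P$, $|\hat Y_p(0)-Y_p(x^0)|\le\rho$, and $\hat Y_p(t)\le K_p(t)+L^2\rho$.

(b) If $\rho=0$, then $\hat Y_p$ has derivative zero at almost every time at which $\hat Y_p\ge\max\{K_p,A_p(\hat Y)\}$.

(c) If the trajectory $\rho$-settles, then $x_N(\infty)\ge\hat Y_P(\infty)-\rho$ and $\hat Y_p(\infty)\ge F_p(\hat Y(\infty))-O(\rho)$. The implied constant depends only on the cascade. •

## VI. Complexity of the Steady State

We now choose the targets so that the cascade runs the valve system.

**Theorem 6.1** *(Simulation under every admissible dynamics).* Fix a counter machine $\mathfrak M$, a rational $\varepsilon\in(0,\frac1{10}]$, and $\lambda\in\{1,\frac12\}$. There are a rational game (1) on a line, an integer $C$, and rational states $x^{n,\tau}$ for integers $\tau\ge\max\{n,2\}$, with the following properties.

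The states $x^{n,\tau}$ are computable in time polynomial in $\log\tau$. We have $\|\mathbf S\|_F\le\varepsilon$, solutions of SSD, NBRD and NRPM are $0$-admissible, and

$$U(x)\le a_N,\qquad |U(x)/a_N-x_N|\le\varepsilon\qquad\text{for all }x\in\mathcal S. \tag{8}$$

Suppose further that either

- (i) $\lambda=1$, $\rho=1/(C\tau^4)$, and $\mathfrak M$ halts on $n$ within $\tau$ steps; or
- (ii) $\lambda=\frac12$ and $\rho=0$.

Then every $\rho$-admissible trajectory with $\|x(0)-x^{n,\tau}\|_1\le\rho$ satisfies the following.

(a) If $\mathfrak M$ does not accept $n$, then $x_N(t)\le\varepsilon$ for all $t$.

(b) If $\mathfrak M$ accepts $n$ and the trajectory $\rho$-settles, then $x_N(\infty)\ge1-\varepsilon$.

*Proof.* *The stages.* Write the guards (4) as $G_v=\min_{1\le i\le4}G_{v,i}(y,\pi)$, repeating terms if necessary. With the parameters of Theorem 4.4, $\pi\in[0,1]^3$. Let $\Theta(y)=C_\Theta(1+\sum_vy_v)$, where the integer $C_\Theta$ is so large that each

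$$f_{v,i}(y,\pi)=y_v+G_{v,i}(y,\pi)+\Theta(y)$$

is nondecreasing in $y$, and is nonnegative for $y\ge0$ and $\pi\in[0,1]^3$.

The cascade begins with three *parameter stages*. Each valve $v$ then receives five consecutive stages, named $(v,1),\dots,(v,4)$ and $v$. The last stage, $P$, is the *output stage*.

Each stage has a *reserve* $\Gamma_p$. It is $0$ for the stages $(v,2),(v,3),(v,4)$, and equals a common number $\Gamma\ge1$ for all other $p<P$. We fix $\Gamma$ and $\Gamma_P$ below. Put

$$\kappa=\Big(\sum_p\Gamma_p\Big)^{-1},\qquad o_p=\kappa\sum_{p'>p}\Gamma_{p'},\qquad \xi_p=\frac{Y_p-o_p}{\kappa}.$$

Let $\xi_V$ collect the coordinates of the stages $v$, and $\xi_\Pi$ those of the parameter stages. The targets are $A_p=o_p+\kappa\alpha_p$, where $\alpha_p=0$ for the parameter stages and

$$\alpha_{(v,i)}=f_{v,i}(\xi_V,\xi_\Pi),\qquad \alpha_v=\xi_{(v,4)}-\Theta(\xi_V),\qquad \alpha_P=\Gamma_P\Big(\sum_{p<P}\xi_p-B'\Big).$$

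Here $B'$ is an integer fixed below. In these coordinates, $F_p$ becomes $\min\{\xi_{p-1}+\Gamma_p,\ \alpha_p\}$.

Let $x^{n,\tau}$ be the level state with $\xi_\Pi=\pi$ and all other $\xi_p=0$. It lies in $\mathcal S$, because stage $p$ holds the mass $\kappa(\Gamma_p+\xi_{p-1}-\xi_p)\ge0$. It is a fixed affine function of $\pi$, which gives the bound on its computation.

After fixing $B'$, $\Gamma$ and $\Gamma_P$, we choose $L$ by Lemma 5.1 so that $\|\mathbf S\|_F\le\varepsilon$, and we set $a_N=(4P+4)/\varepsilon$. Since $U(x)-a_Nx_N\in[-1,4P]$ and $U(x)\le a^Tx$, (8) holds. We choose $C$ last, so large that every term $O(\rho)$ below is smaller than $\varepsilon/2$.

*The trajectory gives a run.* Evaluate $\xi$ at $\hat Y(t)$, and put $y_v(t)=\xi_v(t)-\xi_v(0)$. Lemma 5.2(a) gives $\xi_\Pi=\pi+O(\rho)$ and $\xi_V=y+O(\rho)$. Since $f_{v,i}(y(t),\pi)$ is nonnegative and nondecreasing in $t$, it also gives

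$$\xi_{(v,i)}(t)\le f_{v,i}(y(t),\pi)+O(\rho). \tag{9}$$

The four stages $(v,i)$ have the same offset $o_p$, so $\xi_{(v,4)}\le\xi_{(v,i)}$ for all $i$. Hence $\alpha_v\le y_v+G_v+O(\rho)$ at all times.

Apply Lemma 5.2(a) to stage $v$. It shows that $y$ is a $\beta$-run with $\beta=C_2\rho$, for a sufficiently large $C_2$ depending only on the game. Indeed, for $\rho>0$ all backlogs are positive, and for $\rho=0$ the condition on $\dot y_v$ is Lemma 5.2(b). For large $C$ we have $\beta\le\eta^3\sigma$, so Theorem 4.4 applies.

*Claim (a).* Here $\sum_vy_v\le B$. By (9), $\sum_{p<P}\xi_p$ is bounded by an integer that depends only on the valve system. This integer is our $B'$. Then $\alpha_P\le0$ at all times, so $x_N\le\hat Y_P=O(\rho)\le\varepsilon$.

*Claim (b).* Take $\Gamma=B'+P+2$, and take $\Gamma_P$ so large that $\kappa(\Gamma_P-2)\ge1-\varepsilon/2$. All quantities below are limits as $t\to\infty$.

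Suppose that $\sum_{p<P}\xi_p<B'+1$. Every $\xi_p$ is at least $-1$, so $\xi_p<B'+P$ for $p<P$. A stage $p<P$ with reserve $\Gamma$ then has $\xi_{p-1}+\Gamma>\xi_p+1$, and Lemma 5.2(c) yields $\xi_p\ge\alpha_p-O(\rho)$. For $i=2,3,4$, the same lemma yields

$$\xi_{(v,i)}\ge\min\{\xi_{(v,i-1)},\ \alpha_{(v,i)}\}-O(\rho).$$

It follows that $\xi_{(v,4)}\ge y_v+G_v+\Theta-O(\rho)$, and then that $y_v\ge y_v+G_v-O(\rho)$. For large $C_2$, the run thus comes to rest, contrary to Theorem 4.4.

Therefore $\alpha_P\ge\Gamma_P$. Lemma 5.2(c) now gives $\xi_P\ge\Gamma_P-2$, and so $x_N\ge1-\varepsilon$. ■

Call a *settling dynamics* any rule that assigns to each initial state a $0$-admissible trajectory that $0$-settles. Along such a trajectory $U$ is nondecreasing, and its limit is the *steady state social utility*. In the games of Theorem 6.1, SSD, NBRD and NRPM are settling dynamics. By (8), $a_N$ is the optimal social utility up to a factor $1-\varepsilon$.

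**Theorem 6.2** *(PSPACE-hardness in one game).* For every $\varepsilon\in(0,\frac1{10}]$, there is a rational game (1) on a line, with $\|\mathbf S\|_F\le\varepsilon$, for which the following hold.

(a) For every settling dynamics, it is PSPACE-hard to distinguish rational initial states whose steady state social utility is at least $(1-2\varepsilon)a_N$ from those for which it is at most $2\varepsilon a_N$.

(b) Given the numbers of agents at the nodes in binary, it is PSPACE-complete to decide whether some reachable equilibrium has $U\ge a_N/2$. Hardness holds even under the promise that all reachable equilibria have $U\ge(1-2\varepsilon)a_N$, or all have $U\le2\varepsilon a_N$.

*Proof.* We may assume that $\varepsilon$ is rational. Let $\mathfrak M$ decide a PSPACE-complete language, and apply Theorem 6.1 with $\lambda=1$. For an input $n$ of $\ell$ bits, we may take $\tau=2^{\operatorname{poly}(\ell)}$. The state $x^{n,\tau}$ is then computable in polynomial time, and (8) gives (a).

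For (b), let $M=NC\tau^4$, and round $x^{n,\tau}$ to a state of $M$ agents within distance $N/M=\rho$. By Lemma 2.2, Theorem 6.1 applies to every maximal improving sequence from this state. This proves hardness. For membership, guess the sequence one move at a time, storing only the current state, and apply Savitch's theorem. ■

**Theorem 6.3** *(Undecidability without errors).* For every $\varepsilon\in(0,\frac1{10}]$, there is a rational game (1) on a line, with $\|\mathbf S\|_F\le\varepsilon$, such that for no settling dynamics can an algorithm approximate the steady state social utility within $a_N/4$ from every rational initial state.

*Proof.* Let $\mathfrak M$ accept an undecidable, recursively enumerable set. Apply Theorem 6.1 with $\lambda=\frac12$ and $\tau=n+2$. By (8), such an algorithm would decide the set. ■

**Remark 6.4** *(Role of the hypotheses).* The intrinsic payoffs (7) are nondecreasing along the line. If $\mathbf S$ is deleted, the line is a quasi-concave hill, whose only Nash equilibrium is the social optimum [2, Theorem 3.6]. If $\mathbf S$ is kept and the graph is made complete, strict concavity gives the same conclusion. The hardness thus needs both the spillovers and the network.

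The tolerance cannot be inverse polynomial in the input length unless P = PSPACE. In a fixed game, an improving sequence of $M=O(1/\rho)$ agents visits at most $(M+1)^N$ states, so it could then be simulated in polynomial time. •

## VII. Conclusion

In the uniform water-tank model, present incentives bound all future motion, and a reachable equilibrium is easy to compute. We showed that, on a long enough line, an arbitrarily small symmetric perturbation turns every myopic population that settles into a computer. Prediction in a single game is then PSPACE-complete for finitely many agents, and in a second game it is undecidable for a continuum.

We did not optimize the length of the line. It remains open whether spillovers between adjacent nodes suffice, and which sign patterns of $\mathbf S$ keep prediction tractable.

## Appendix

### A. Proofs of Results on General Networks

**1) Proof of Lemma 2.2.** Under SSD, $\delta_{ij}>0$ requires $u_j>u_i$. Let the arc $(i,j)$ attain $R=\operatorname{res}(x)\le1$. Then $\delta_{ij}\ge\int_0^{R/2}(R-2s)\,ds$, so $\dot U\ge R^3/4$.

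Under NBRD and NRPM, concavity shows that $\dot U$ is at least the gain in $U$ from any single feasible transfer. A transfer of $R/4$ along $(i,j)$ gains at least $R^2/8$. Since $U$ is bounded, $\liminf\operatorname{res}=0$ in all three cases.

By (A1), $u_j-u_i$ varies by at most $2.5/M$ while one agent moves from $i$ to $j$. Its mean is positive for an improving move, and nonpositive for every move available at the last state. The last claim follows. ■

**2) Proof of Lemma 3.1.** Put $h_i=x_i-a_i=-u_i(x)$. Let $\underline h_i$ be the minimum, over walks $i=i_0,\dots,i_k$ with $k\ge0$, of

$$\max\{-a_{i_0},\dots,-a_{i_{k-1}},\ h_{i_k}\}.$$

The minimum is attained on a simple path, and $-a_i\le\underline h_i\le h_i$. Every arc satisfies $h_i\le\max\{-a_i,h_j\}+\operatorname{res}(x)$, so $h_i\le\underline h_i+N\operatorname{res}(x)$. Let $\underline x=\underline h+a\ge0$. Since $\underline h_i\le\max\{-a_i,\underline h_j\}$ on every arc,

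$$\underline x_i>0\ \Longrightarrow\ \underline h_i\le\underline h_j\quad\text{for all }j\in\mathcal N^i. \tag{10}$$

For $z\in\mathcal S$, let $\mathcal D(z)=\{i:z_i<\underline x_i\}$ and $V(z)=\sum_i[\underline x_i-z_i]_+$. By (10), every arc $(i,j)$ leaving $\mathcal D(z)$ has $u_i(z)>u_j(z)$.

Along a $0$-myopic trajectory, no mass leaves $\mathcal D(x(t))$, so $\dot V\le0$ almost everywhere. Under NRPM, (2) shows that no mass leaves $\mathcal D(z^*)$, so $V(z^*)\le V(x)$. Convexity then gives $\dot V\le V(z^*)-V(x)\le0$. In both cases, $V$ stays zero.

Finally, consider an improving move from $i$ to $j$ at a state above $\underline x$. The new value of $h_i$ exceeds the old value of $h_j$, which is at least $\underline h_j$. If $\underline x_i>0$, then (10) shows that node $i$ stays above $\underline x_i$. If $\underline x_i=0$, there is nothing to prove. ■

### B. Proofs of Results on Valves

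**1) Proof of Lemma 4.2.** Let $\operatorname{pen}_{s,Z}(w)$ be the sum of the amounts by which the inequalities (3) fail. It vanishes on $\mathcal C_{s,Z}$ and is at least $w_0/2$ on every other such set. On their union, the quantities $\Delta_iw_0$ and $s'w_0$ in $\Phi$ therefore equal

$$\min_{s,Z}\big[\Delta_i(s,Z)\,w_0+4\operatorname{pen}_{s,Z}\big]\quad\text{and}\quad\min_{s,Z}\big[s'(s,Z)\,w_0+2J\operatorname{pen}_{s,Z}\big].$$

Thus $\Phi$ is built from linear combinations and $[\cdot]_+$. It can be evaluated by assignments $q_j:=\ell(q)$, with $\ell$ not involving $q_j$, together with the single instruction $q_{\rm acc}\leftarrow\max\{q_{\rm acc},0\}$ on one accumulator.

Perform the following operations in order. Assign $-w_0$ to the accumulator and apply this instruction. Evaluate $\Phi(w)$ in fresh work registers, and copy it to the main registers. Assign $0$ to all work registers used.

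Let $\mu=4w_0+w_1+w_2+w_3$, evaluated at the start. By (3), $\mu\ge w_0+\sum_{i=1}^3|w_i|$. All values that occur are therefore at most $c\mu$ in absolute value, for some integer $c$ depending only on $\mathfrak M$.

Add a work register $q_{\rm big}$. Begin the program with $q_{\rm big}\leftarrow\max\{q_{\rm big},(c+2)\mu\}$, and end it with $q_{\rm big}\leftarrow\min\{q_{\rm big},0\}$. Replace each assignment by the pair

$$q_j\leftarrow\max\{q_j,q_{\rm big}\},\qquad q_j\leftarrow\min\{q_j,\ell(q)\}.$$

Each of these instructions moves its register by at least $\mu\ge w_0$. The instruction $q_{\rm acc}\leftarrow\max\{q_{\rm acc},0\}$ moves it by $w_0$ at its first occurrence. ■

**2) Proof of Lemma 4.3.** Since $G_k\le Q_k$ and $y_{k-1}$ is nondecreasing, $y_k\le\beta+Q_k^0+\lambda y_{k-1}$. That is, $Q_k\ge-\beta$.

Let $\theta=10^{-3}$. We show by induction that, at time $t_k$,

$$\begin{gathered}Q_{k-1}=Q_k=\sigma_k>0,\qquad r\beta\le\theta\eta^2\sigma_k,\\ Q_{k-j}\le4^j\eta\sigma_k\ \ (2\le j<r),\qquad b_{k-j}\le4^j\eta^2\sigma_k\ \ (1\le j\le r).\end{gathered}\tag{11}$$

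This holds for $k=0$. Assume it for $k$, and rescale so that $\sigma_k=1$. By the choice of $\eta$, the places other than $k-1$ and $k$ have total absolute value at most $\theta/30$. The clock backlogs sum to at most $\theta\eta$. Also, $T\le2+\theta$ from $t_k$ on.

*Closed valves.* Consider the longest initial part of the epoch on which $Q_k\ge1/4$. There, a window not containing place $k$ is at most $T/10-Q_k+r\beta<-0.04$. By (B1), the clock valves other than $k-1$ and $k$ advance by at most $\theta\eta$ in total.

Let $\zeta$ be the advance of valve $k$. Valves $k-1$ and $k$ both preserve $\lambda Q_{k-1}+Q_k+Q_{k+1}/\lambda$. Hence

$$\sum_{l\ne k-1,k,k+1}|Q_l|\le\theta,\qquad |Q_{k+1}-\lambda\zeta|\le\theta,\qquad \Big|\lambda Q_{k-1}+Q_k+\frac{Q_{k+1}}\lambda-1-\lambda\Big|\le\theta. \tag{12}$$

*Release.* Call the first time at which $H_k\ge-\beta$ the *release*. Up to and including the release, (B1) gives $\zeta\le\theta\eta$. So $|Q_{k+1}|\le2\theta$ and $1-\theta\le Q_k\le2.01$.

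At the release, $Q_{k-1}\le2.11\eta+\beta$. Afterwards, $Q_{k-1}$ gains at most $\theta\eta$. Hence, from the release on,

$$Q_{k-1}\le2.2\eta,\qquad |Q_k+Q_{k+1}/\lambda-1-\lambda|\le2\theta. \tag{13}$$

Since $Q_k\ge Q_{k+1}$, (13) gives $Q_k\ge\lambda-\theta$ and $Q_{k+1}\le\lambda+\theta$. Thus $Q_k\ge0.499$ both before and after the release. By continuity, all these estimates hold on the whole epoch. By (12) and $Q_{k-1}\ge-\beta$, valves $k-1$ and $k$ advance by at most $2$ each. This proves (a).

*A finite epoch.* The epoch can end only after the release, and then (13) gives $|\sigma_{k+1}-\lambda|\le\theta$. By (12) and (13), valves $k-1$ and $k$ have each advanced by at least $0.9$, which exceeds their backlogs. So (B1) gives (b).

By (B2), the new backlogs of these two valves are at most $\beta+0.21\eta^2\le4\eta^2\sigma_{k+1}$. The other clock backlogs have not increased. Moreover, $Q_{k-1}\le2.2\eta$, and $Q_{k-j}\le(4^j+\theta)\eta$ for $2\le j\le r-2$. Since $4\sigma_{k+1}\ge1.99$, the second line of (11) holds for $k+1$.

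The bound on $r\beta$ is trivial if $\beta=0$. If $\lambda=1$, then $T=2\sigma$ forces $\sigma_{k+1}\ge0.99\sigma$, and the bound follows from $\beta\le\eta^3\sigma$.

*An infinite epoch.* Pass to the limit. We have

$$H_{k-1}\ge\eta(50\cdot0.49-\beta)-(16+\theta)\eta>\beta .$$

If $Q_{k-1}>\beta$ and $W_{k-1}\ge0.01$, take $l=k-1$. Otherwise there are two cases.

- If $Q_{k-1}\le\beta$, then $H_k\ge\eta(0.49-50\beta)-\beta>\beta$.
- If $W_{k-1}<0.01$, then $Q_{k+1}>T/10-\theta-0.01\ge0.038$. So the release has occurred, and $H_k\ge(0.49+1.9-2.2)\eta>\beta$.

In both cases $W_k\ge0.049-2.2\eta-\theta\ge0.01$ and $Q_k>\beta$, so we take $l=k$. This proves (c). ■

### C. Proofs of Results on the Cascade

**1) Proof of Lemma 5.1.** The entries of $\ell_p$ are constant on each stage and are bounded independently of $L$. Hence $\|\mathbf S\|_F=O(\sqrt N/L)=O(L^{-1/2})$.

Number the nodes of stage $p$ as $1,\dots,L+1$. At any $z\in\mathcal S$, (7) gives

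$$u_{j+1}(z)-u_j(z)=\begin{cases}z_j-z_{j+1},&j<L,\\ z_L-z_{L+1}+\big(A_p(Y(z))-Y_{p-1}(z)\big)/L,&j=L.\end{cases}\tag{14}$$

By (A1), $u_i-a_i\in[-\frac54,\frac14]$. So every node of a later stage, and node $N$, pays more than $2$ above every node of stage $p$. By (2), under NBRD and NRPM no mass moves backward across a stage boundary, and each gate allocates all of its mass forward across the boundary.

It remains to consider the outflows $\delta_+$ and $\delta_-$ of a lake node $i$ to $i+1$ and $i-1$ under NBRD. They do not change $Y$. Suppose that $\delta_\pm>0$. By (14), the difference $u_{i\pm1}-u_i$ at the anticipated state is its value at $x$ minus $2\delta_\pm+\delta_\mp$. By (2), it is nonnegative at the anticipated state, so it is positive at $x$. ■

**2) Proof of Lemma 5.2.** Fix $p$, and number the nodes of the stage as above. Let $m_j(x)$ be the mass beyond its $j$th node, so that $m_0=Y_{p-1}$ and $m_{L+1}=Y_p$.

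*(a)* Since $\rho\le1$, no mass moves backward across a stage boundary. This gives the monotonicity of $x_N$, and that of $\hat Y$ in the myopic case. Under NRPM, the gate allocates all of its mass forward, so $\hat Y_p=m_L(x)$, and this is nondecreasing. In both cases $Y_p(x)\le\hat Y_p\le m_L(x)$. Only the bound involving $K_p$ remains to be shown.

For $0\le j\le L$, define

$$\varphi_j=\Big(1-\frac jL\Big)\hat Y_{p-1}+\frac jLK_p+\rho\,\frac{j(2L+1-j)}2,\qquad e_j=m_j(x)-\varphi_j,\qquad e'_j=m_j(z)-\varphi_j .$$

Each $\varphi_j$ is nondecreasing and locally absolutely continuous in time. Also, $e_0\le e_0'=0$. Since $x^0$ is level, and the last term of $\varphi_j$ is at least $2\rho$ for $j\ge1$, all $e_j(0)\le0$. By (14),

$$\begin{aligned}u_{j+1}(z)-u_j(z)+\rho&=e'_{j-1}-2e'_j+e'_{j+1}\qquad(j<L),\\ u_{L+1}(z)-u_L(z)+\rho&\le e'_{L-1}-e'_L+\big(A_p(\hat Y)-K_p\big)/L.\end{aligned}\tag{15}$$

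If $e'_L>0$, then $K_p<m_L(z)\le\hat Y_{p-1}$. Since $F_p(\hat Y)\le K_p$, this forces $A_p(\hat Y)\le K_p$. So if $\max e'>0$, every maximizing index $j$ has $u_{j+1}(z)-u_j(z)\le-\rho$. The inequality is strict at the smallest such $j$.

In the myopic case $e=e'$, and there is no forward flow at an index where $e$ has a positive maximum. So $\dot e_j\le0$ there.

Under NRPM, if $\max e'>0$, then (2) forbids forward flow at the smallest maximizer $j$ of $e'$, so $e'_j\le e_j$. Thus $\max e'\le[\max e]_+$ always. At an index $i$ where $e$ has a positive maximum, $\dot e_i\le\dot m_i=e'_i-e_i\le0$.

In both cases, the locally absolutely continuous function $[\max e]_+$ has nonpositive derivative almost everywhere, so it stays zero. Therefore $\hat Y_p\le m_L(x)\le\varphi_L\le K_p+L^2\rho$.

*(b)* At the times in question, $\hat Y_p=m_L(x)=K_p$, so $e_L=0$. All $e_j$ and $e_j'$ are nonpositive. In the myopic case, (15) gives $u_{L+1}-u_L\le0$. Under NRPM, $m_L(z)\le K_p=m_L(x)$. Either way, $\dot m_L\le0$. The derivatives of $\hat Y_p$ and $m_L(x)$ agree almost everywhere on the set where these functions are equal, and the claim follows.

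*(c)* Take a limit point $\bar x$ with $\operatorname{res}(\bar x)\le\rho$. Each gate holds at most $\rho$, so $0\le\hat Y_p(\infty)-Y_p(\bar x)\le\rho$ for every $p$. This gives the claim on $x_N$.

By (14), adjacent lake nodes differ in mass by at most $\rho$. Hence, at $\bar x$,

$$\bar x_L\ge(Y_{p-1}-Y_p-\rho)/L-L\rho .$$

On the arc from node $L$ to the gate, either $\bar x_L\le\rho$ or $u_{L+1}-u_L\le\rho$. The first case gives $Y_{p-1}-Y_p\le(L+1)^2\rho$. By (14), the second gives $A_p-Y_p\le(L+1)^2\rho$. So $Y_p(\bar x)\ge F_p(Y(\bar x))-(L+1)^2\rho$. Since $F_p$ is Lipschitz, (c) follows. ■
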